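\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{prop}{Proposition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bb}{\bar b}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\NN}{\mathcal N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Optimal one-step basins of a recurrent neural network\\ under random probing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A possibly diluted network of $N$ threshold neurons without self-connections is considered, which stores $p$ independent random patterns of fixed mean activity $a$. A pattern is probed by flipping each bit with a fixed probability $\bb\in(0,\frac12)$. The probe is recognized if one parallel update restores the pattern exactly. For this task Heerema and van Leeuwen proposed weights $w_{ij}(b)$, which depend on a basin parameter $b$, a margin $\kappa$ and a threshold $\theta$. It is asked whether any other net does better. For $N\to\infty$ and $p$ of order $N/\ln N$, the largest recognition probability that arbitrary weights and thresholds can guarantee for all patterns is determined up to a vanishing error. This includes the critical window, where the probability is a double exponential. Suitably tuned weights $w_{ij}(b)$ attain it. The optimal capacity is $(1-2\bb)^2/[8\bb(1-\bb)\ln N]$ patterns per incoming connection. For $a\neq\frac12$ and fixed parameters, the weights $w_{ij}(b)$ reach this capacity only if $b=\bb$ or $\kappa=(1-2b)\theta$. The second condition does not involve the noise of the probes.
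\end{abstract}

\section{Introduction}

An associative memory is useful to the extent that it restores a stored pattern from a damaged copy. A simple way to measure this is to flip each bit of the pattern with probability $\bb$, to update all neurons once, and to record how often the pattern comes back without a single error.

In their 2000 study, Heerema and van Leeuwen \cite{hvl} call $\bb$ the probing parameter, and they measure this fraction numerically for a family of weights $w_{ij}(b)$. The weights result from applying the pseudo-inverse rule to the averages of noisy copies of the patterns. The noise level $b$ of these copies is the basin parameter, and the weights also contain a margin parameter $\kappa$ and a threshold $\theta$. Simulations with $256$ neurons showed that $b>0$ often helps. They also showed that the best $b$ shifts with $\kappa$, so that the `principle of adaptation' of Wong and Sherrington \cite{ws}, which would suggest $b=\bb$, holds only loosely.

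The derivation of $w_{ij}(b)$ contains two uncontrolled steps. The conditions for recognition are replaced by averages, and the averaged stabilities are then all set equal to $\kappa$. We ask how much is lost in this way. Is there a net, with any weights and thresholds at all, that recognizes more probes?

The 1987 study of McEliece, Posner, Rodemich and Venkatesh \cite{mprv} found the one-step capacity of the Hebb rule, which is of order $N/\ln N$. We know of no matching bound for arbitrary weights. The difficulty is that such weights need not produce Gaussian noise, and that they can make the errors of different neurons coincide, which raises the probability that there is no error at all.

We find that, for large nets and the right $b$, nothing is lost. Let each neuron have about $n$ inputs, a fixed fraction of $N$, and no self-connection. Let there be $p\asymp N/\ln N$ random patterns of mean activity $a$, and let $F^\mu$ be the probability that a probe of pattern $\mu$ is recognized. With $Q$ the upper tail of the standard normal distribution, our main result is
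\be\label{main}
\max_{\text{all nets}}\ \min_\mu F^\mu=e^{-\Lambda_*}+o(1),\qquad
\Lambda_*=2\sqrt{a(1-a)}\,N\,Q(T),
\ee
where
\be\label{T}
T^2=K\,\frac{n-p}{p},\qquad K=\frac{(1-2\bb)^2}{4\bb(1-\bb)} .
\ee
The right-hand side of (\ref{main}) falls from one to zero near
\be\label{pc}
p_c=\frac{Kn}{2\ln N}.
\ee

The basin parameter turns out to act only through the number
\be\label{delta}
\delta=\frac{(1-2a)\,(\bb-b)\,[(1-2b)\theta/\kappa-1]}{(1-2\bb)\,[a+b(1-2a)]},
\ee
which measures the imbalance between the stabilities of active and silent neurons. The capacity of the weights $w_{ij}(b)$ is $(1-|\delta|)_+^2\,p_c$. The zero $b=\bb$ of (\ref{delta}) is the principle of adaptation. For $0<\kappa\le\theta$ there is also the zero
\be\label{b0}
b_0=\tfrac12(1-\kappa/\theta),
\ee
at which the same weights have the optimal capacity for every value of the probing parameter. Moving $b$ a distance of order $1/\ln N$ away from a simple zero in $(0,\frac12)$ yields the maximum (\ref{main}).

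The article is arranged as follows. Section~\ref{form} defines the model and states three theorems. In section~\ref{hvlsec} we calculate $F^\mu$ for the weights $w_{ij}(b)$. In section~\ref{any} we prove that no net does better, and we find how many patterns can be kept when $p>p_c$. Section~\ref{earlier} compares the results with earlier work. Two lemmas are derived in the appendices.

\section{Mathematical formulation of the question}\label{form}

\subsection{The net and its probes}

The mean activity $a\in(0,1)$, the dilution $d\in[0,1)$ and the probing parameter $\bb\in(0,\frac12)$ are fixed throughout. We put
\[
n=(1-d)N,\quad \alpha=p/n,\quad v=\sqrt{a(1-a)},\quad \sigma=\sqrt{\bb(1-\bb)} .
\]
Neuron $i$ receives input from a prescribed set $V_i$, with $i\notin V_i$ and $|V_i|=n+O(N^{2/3})$. A typical random dilution has this property. A \emph{net} consists of arbitrary real thresholds $\theta_i$ and arbitrary weight vectors $w_i=(w_{i1},\ldots,w_{iN})$ supported in $V_i$. It may depend on the patterns in any way. When the net is in the state $x\in\{0,1\}^N$, neuron $i$ takes the value $1$ if $w_i\cdot x>\theta_i$, and $0$ otherwise.

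The bits $\xi_i^\mu$ of the patterns $\xi^1,\ldots,\xi^p$ are independent and equal $1$ with probability $a$. We abbreviate
\[
z_i^\mu=(\xi_i^\mu-a)/v,\qquad y_i^\mu=2\xi_i^\mu-1=2a-1+2vz_i^\mu .
\]
If each bit of $\xi^\mu$ is flipped with probability $b$, the average of the result is
\be\label{xbar}
\bar x^\mu(b)=m_b\one+(1-2b)v\,z^\mu,\qquad m_b=a+b(1-2a),
\ee
where $\one$ denotes a vector of ones.

A \emph{probe} $x$ of pattern $\mu$ is obtained by independent flips with probability $\bb$. Its law is $P_\mu$, with expectation $E_\mu$. We write
\[
x=\bar x^\mu(\bb)+\sigma\eta ,
\]
so that the $\eta_j$ are independent and bounded, with mean zero and variance one. Let $A^\mu$ be the event that one parallel update maps $x$ to $\xi^\mu$, and put
\[
F^\mu=P_\mu(A^\mu),\qquad F=p^{-1}\sum_\mu F^\mu .
\]
These are functions of the net and the patterns. The quantity $F$ is the fraction of recognized probes studied in \cite{hvl}.

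\subsection{The weights $w_{ij}(b)$}

We take vanishing initial and prescribed weights and a common threshold $\theta_i=\theta$, as in the simulations of \cite{hvl}. Equations (1)--(2) of that article then say that $w_i(b)$ is the shortest vector supported in $V_i$ for which
\be\label{rule}
w_i(b)\cdot\bar x^\mu(b)=\theta+\kappa y_i^\mu\qquad(\mu=1,\ldots,p).
\ee
The parameters may depend on $N$, provided that $\kappa>0$, that $\theta/\kappa$ is bounded, and that $b\ge0$ stays below a constant smaller than $\frac12$.

\subsection{Statement of the results}

We say that $p$ is in the \emph{critical range} if $p\ln N/N$ stays between two positive constants. In the theorems, $o(1)$ denotes a quantity that tends to zero in probability with respect to the patterns as $N\to\infty$.

\begin{theorem}\label{t1}
Let $p$ be in the critical range. For the weights $w_{ij}(b)$ one has, uniformly in $\mu$,
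\[
F^\mu=e^{-\Lambda(\delta)}+o(1),\qquad
\Lambda(\delta)=N\bigl[a\,Q(T+T\delta)+(1-a)\,Q(T-T\delta)\bigr],
\]
with $T$ and $\delta$ given by (\ref{T}) and (\ref{delta}).
\end{theorem}

If $p/p_c\to r\in(0,\infty)$, then $T^2\sim(2/r)\ln N$. For fixed $b$ and $\theta/\kappa$, the $F^\mu$ therefore tend to one if $r<(1-|\delta|)_+^2$, and to zero if $r>(1-|\delta|)_+^2$. This is the capacity quoted in the introduction.

\begin{theorem}\label{t2}
Let $p$ be in the critical range. Then (\ref{main}) holds. Moreover, for fixed $\theta/\kappa$, the weights $w_{ij}(b)$ attain the maximum up to $o(1)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $a=\frac12$, for every $b$;
\item[(ii)] $a\ne\frac12$ and $\kappa\neq(1-2\bb)\theta$, for some $b=\bb+O(1/\ln N)$;
\item[(iii)] $a\ne\frac12$, $\kappa\neq(1-2\bb)\theta$ and $\kappa<\theta$, for some $b=b_0+O(1/\ln N)$.
\end{enumerate}
\end{theorem}

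In the critical window, where $Kn/p=2\ln N-\ln\ln N+2s+o(1)$ with $s$ fixed, the maximum (\ref{main}) converges to
\[
\exp\Bigl(-\sqrt{a(1-a)/\pi}\;e^{K/2-s}\Bigr).
\]
The literal choice $b=\bb$ gives this number raised to the power $1/(2v)$. For the activity $a=0.2$ used in \cite{hvl}, the power is $5/4$.

A net may also give up some patterns in order to keep the others. The last theorem says what can be gained by this.

\begin{theorem}\label{t3}
For every sequence $p=p(N)\ge1$,
\[
\max_{\rm all\ nets}F=\min(1,p_c/p)+o(1).
\]
\end{theorem}

In the proofs, $|\cdot|$ is the Euclidean length, $\|\cdot\|$ the operator norm and $\|\cdot\|_{\rm F}$ the Frobenius norm. We write $s\vee t=\max(s,t)$. The letter $c$ denotes positive constants. The symbol $\tO$ denotes a bound up to a power of $\ln N$. A quantity is \emph{negligible} if it is $O((\ln N)^{-D})$ for every $D$. If the average over the neurons of some non-negative quantities is negligible, then by Markov's inequality they are uniformly negligible after $o(N)$ neurons have been discarded. We also use repeatedly that
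\be\label{mills}
Q(t+s/t)=Q(t)\,e^{-s}(1+o(1))\qquad(t\to\infty,\ s=o(t)).
\ee

\section{Probing the weights $w_{ij}(b)$}\label{hvlsec}

\subsection{Two auxiliary results}

The first lemma collects what we need to know about the patterns. Let $Z$ be the $p\times N$ matrix with rows $z^\mu$ and columns $z_j$. Let $Z_i$ be the same matrix with the columns outside $V_i$ set to zero. Define
\[
C_i=Z_iZ_i^T/n,\qquad l_i=C_i^{-1}z_i,\qquad g_i=Z_i^Tl_i/n,\qquad h_i=Z_i^Tz_i .
\]
Thus $g_i$ is the pseudo-inverse vector of the centred patterns, with $Z_ig_i=z_i$ and $n|g_i|^2=l_i\cdot z_i$, and $h_i$ is their Hebb vector.

\begin{lemma}\label{patterns}
Let $p$ be in the critical range. With probability tending to one, the following statements hold uniformly in $i\neq k$.
\begin{enumerate}
\item[(a)] $\|Z\|=O(\sqrt N)$, $\|C_i-\Id\|=O(\sqrt\alpha)$ and $|Z_i\one|^2=O(pN)$. All row sums and column sums of $Z$ are $\tO(\sqrt N)$.
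\item[(b)] $\sqrt K/|g_i|=T+o(1/T)$, $g_i\cdot\one=\tO(1)$ and $l_i\cdot\one=\tO(\sqrt N)$.
\item[(c)] The unit vectors $g_i/|g_i|$ have entries and mutual inner products $\tO(N^{-1/2})$. The same is true of the $h_i/|h_i|$, and $|h_i|^2\sim pn$.
\item[(d)] Let $\phi$ be the indicator that at most $\sqrt{\ln N}$ given coordinates, other than $i$ and $k$, take given values. Then $\sum_\mu l_i^\mu l_k^\mu\phi(\xi^\mu)$ and $\sum_\mu z_i^\mu z_k^\mu\phi(\xi^\mu)$ are $\tO(\sqrt N)$, uniformly in $\phi$.
\item[(e)] There are vectors $\tilde l_i$ with $\max_\mu|\tilde l_i^\mu-z_i^\mu|\le(\ln N)^{-1/4}$ for which $(Np)^{-1}\sum_i|\tilde l_i-l_i|^2$ is negligible.
\end{enumerate}
\end{lemma}

The second lemma concerns the probes of one fixed pattern. Call a family $(u_i)_{i\in I}$, $I\subset\{1,\ldots,N\}$, of unit vectors in $\mathbb R^N$ a \emph{frame} if all entries and all mutual inner products are at most $N^{-1/3}$ in modulus. The lemma counts how many of the variables $u_i\cdot\eta$ cross certain barriers. It is essential for section~\ref{any} that the barriers may be random and strongly correlated with each other.

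\begin{lemma}\label{poisson}
Fix $L$ and $D$. Let $(u_i)_{i\in I}$ be a frame, and put
\[
X_i=u_i\cdot\eta,\qquad \Gamma_i=\phi_i(x)+e_i\cdot\eta .
\]
Here $\phi_i$ is any real function of at most $L$ coordinates, $e_i\cdot u_i=0$, and $|e_i|\le\ln N$. For $1\le M\le(\ln N)^D$ define $t_M$ by $NQ(t_M)=M$, and let
\[
\NN_M=\#\{i\in I:X_i>\Gamma_i\vee t_M\},\qquad R_M=\sum_{i\in I}Q(\Gamma_i\vee t_M).
\]
Then, for large $N$ and uniformly in the pattern and in all these data,
\begin{align}
E_\mu[R_M^2;\,\NN_M=0]&\le2M, \label{second}\\
E_\mu[e^{R_M};\,\NN_M=0]&=1+o(1)\qquad\text{if $M$ stays bounded.}\label{expo}
\end{align}
\end{lemma}

The lemmas are proved in appendices~\ref{appA} and~\ref{appB}. From here on we work on the event of lemma~\ref{patterns}.

\subsection{An explicit expression for the weights}

We show that the weights, and their sum $S_i=w_i(b)\cdot\one$, are given by
\be\label{weights}
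\Bigl|w_i(b)-\frac{2\kappa}{1-2b}\,g_i\Bigr|=\kappa\,\tO(N^{-1/2}),\qquad
S_i=\frac{\theta-\kappa(1-2a)}{m_b}+\kappa\,\tO(N^{-1/2}).
\ee
By scaling we may take $\kappa=1$. In view of (\ref{xbar}), the equations (\ref{rule}) for a vector $w$ supported in $V_i$ read
\be\label{rule2}
(1-2b)v\,Z_iw=2vz_i+\tau\one,\qquad \tau=\theta-(1-2a)-m_b\,w\cdot\one .
\ee

Let $e$ be the component of the indicator vector of $V_i$ orthogonal to the rows of $Z_i$. By lemma~\ref{patterns}(a),
\[
e\cdot\one=|e|^2=|V_i|-(Z_i\one)\cdot C_i^{-1}(Z_i\one)/n\sim n .
\]
Since $Z_i$ has rank $p$ and $m_b>0$, it follows that (\ref{rule}) can be solved for any right-hand side, so that $w_i(b)$ is well defined. Put $w^0=2g_i/(1-2b)$. Since $w^0\cdot\one=\tO(1)$, adding $e$ with a coefficient $\tO(1/N)$ to $w^0$ gives a solution of (\ref{rule2}) with $\tau=0$. The shortest solution $w$ therefore obeys $|w|^2\le|w^0|^2+\tO(1/N)$.

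By (\ref{rule2}), the component of $w-w^0$ in the row space of $Z_i$ is $\tau g'/[(1-2b)v]$, where $g'=Z_i^TC_i^{-1}\one/n$. Here $|g'|^2\sim\alpha$ and $g_i\cdot g'=l_i\cdot\one/n=\tO(N^{-1/2})$. Hence $|\tau|\le\tO(1)|w-w^0|$, and
\[
|w-w^0|^2=|w|^2-|w^0|^2-2w^0\cdot(w-w^0)\le\tO(1/N)+\tO(N^{-1/2})\,|w-w^0| .
\]
Both $|w-w^0|$ and $\tau$ are thus $\tO(N^{-1/2})$, which is (\ref{weights}).

\subsection{The fraction of recognized probes}

Put $\beta=(1-2\bb)/(1-2b)$. Then $\bar x^\mu(\bb)=\beta\bar x^\mu(b)+\frac12(1-\beta)\one$, and (\ref{rule}) gives the exact relation
\[
y_i^\mu\bigl(w_i\cdot\bar x^\mu(\bb)-\theta\bigr)=\beta\kappa\,(1+y_i^\mu\delta_i),\qquad
\delta_i=\frac{(\bb-b)(S_i-2\theta)}{(1-2\bb)\kappa}.
\]
Inserting (\ref{weights}) and $1-2m_b=(1-2a)(1-2b)$, we find $\delta_i=\delta+\tO(N^{-1/2})$, with $\delta$ as in (\ref{delta}).

By (\ref{weights}) and lemma~\ref{patterns}(c), the vectors $u_i=-y_i^\mu w_i/|w_i|$ form a frame. Neuron $i$ takes the right value if $u_i\cdot\eta$ is smaller than
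\[
\Gamma_i=\frac{\beta\kappa(1+y_i^\mu\delta_i)}{\sigma|w_i|}=T(1+y_i^\mu\delta)+o(1/T),
\]
and the wrong value if it is larger. The last equality is lemma~\ref{patterns}(b). Ties can be ignored, since a shift of all $\Gamma_i$ by $\pm1/N$ does not affect what follows. Every pattern has $aN+o(N)$ active neurons, so that $\sum_iQ(\Gamma_i)\sim\Lambda(\delta)$.

It suffices to consider sequences along which $\Lambda(\delta)$ is bounded or tends to infinity. In the first case all $\Gamma_i$ exceed $t_M$ for some fixed $M$, and (\ref{expo}) gives $F^\mu=e^{-\Lambda(\delta)}+o(1)$. In the second case, for each fixed $M$, at least $cN$ of the $\Gamma_i$ are eventually below $t_M$, with $c$ independent of $M$. Then (\ref{expo}) gives $F^\mu\le e^{-cM}+o(1)$, so that $F^\mu\to0$. This proves theorem~\ref{t1}.

By (\ref{mills}), the value
\[
\delta_*=-\frac1{2T^2}\ln\frac{1-a}{a}
\]
gives $\Lambda(\delta_*)\sim2vNQ(T)=\Lambda_*$. If $a=\frac12$, then $\delta=\delta_*=0$ for all $b$. In cases (ii) and (iii) of theorem~\ref{t2}, the points $\bb$ and $b_0$, respectively, are simple zeros of $\delta$ in $(0,\frac12)$. The equation $\delta=\delta_*$ then has a solution within $O(1/\ln N)$ of the zero. In case (ii) it is given by
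\be\label{shift}
b-\bb\sim\frac{(1-2\bb)\,m_{\bb}\,\ln[(1-a)/a]}{2T^2(1-2a)\,[(1-2\bb)\theta/\kappa-1]} .
\ee
Since $\theta=0$ always falls under (i) or (ii), only the upper bound in (\ref{main}) remains to be proved.

\section{Probing an arbitrary net}\label{any}

\subsection{A bound from a set of multipliers}

The idea is to average the stabilities of a neuron over the patterns, with multipliers that eliminate its threshold. The average is then governed by the component of $w_i$ along a single direction $u_i$. The noise in these directions is nearly independent from one neuron to the next, and all other noise is absorbed in the barriers of lemma~\ref{poisson}. The following statement is deterministic as far as the patterns are concerned.

\begin{prop}
Let $p$ be in the critical range and $\|Z\|=O(\sqrt N)$. Let $G$ be a set of $q\ge cp$ patterns, $I$ a set of $N-o(N)$ neurons, and $T_0\asymp\sqrt{\ln N}$. Suppose there are a frame $(u_i)_{i\in I}$ and vectors $\ell_i\in\mathbb R^p$ with the following properties, uniformly in $i\ne k$ in $I$.
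\begin{enumerate}
\item[(C1)] $\max_\mu|\ell_i^\mu-z_i^\mu|=o(1)$, and a fraction $a+o(1)$ of the $\mu\in G$ has $\xi_i^\mu=1$.
\item[(C2)] $p^{-1}\sum_{\mu=1}^p\ell_i^\mu\ell_k^\mu\phi(\xi^\mu)$ is negligible, uniformly over functions $|\phi|\le1$ of any fixed number of coordinates other than $i$ and $k$.
\item[(C3)] With $\lambda_i=q^{-1}\sum_{\mu\in G}|\ell_i^\mu|$, the restriction to $V_i$ of
\[
\frac{2v\sqrt K}{q\lambda_i}\sum_{\mu\in G}\ell_i^\mu z^\mu
\]
is at negligible distance from $T_iu_i$, where $0<T_i\le T_0+o(1/T_0)$.
\end{enumerate}
Then, uniformly over all nets, $\min_{\mu\in G}F^\mu\le\exp(-2vNQ(T_0))+o(1)$.
\end{prop}

\begin{proof}
Suppose not. Along a subsequence there are then nets, and constants $f\in(0,1)$ and $\nu>0$, with
\be\label{contra}
F^\mu\ge f\quad(\mu\in G),\qquad \ln(1/f)<2v\nu,\qquad \nu\le NQ(T_0).
\ee
Increasing $T_0$, we may assume that $NQ(T_0)=\nu$. Constants below may depend on $f$ and $\nu$.

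Let $\langle\cdot\rangle$ denote the average in which $\mu$ is uniform in $G$ and $x$ is drawn from $P_\mu$ \emph{conditioned on} $A^\mu$. For $Y\ge0$,
\be\label{uncond}
\langle Y\rangle\le\frac1{fq}\sum_{\mu=1}^pE_\mu Y .
\ee
We also use the weighted average $\langle Y\rangle_i=\langle|\ell_i^\mu|Y\rangle/\lambda_i$. By (C1), $|\ell_i^\mu|y_i^\mu=\ell_i^\mu$ for large $N$, and
\be\label{density}
\frac{|\ell_i^\mu|}{\lambda_i}\to\frac1{2a}\quad\text{if }\xi_i^\mu=1,\qquad
\frac{|\ell_i^\mu|}{\lambda_i}\to\frac1{2(1-a)}\quad\text{if }\xi_i^\mu=0 .
\ee
Under $\langle\cdot\rangle_i$, each of these two cases has probability $\frac12+o(1)$.

\medskip\noindent\emph{Step 1: the scale of the weights.}
Raise the thresholds slightly and then perturb the weights. Without changing the update map, we can so arrange that $w_{ij}\ne0$ for $j\in V_i$ and that $w_i\cdot x\ne\theta_i$ for all $x$. On $A^\mu$ all the stabilities
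\[
D_i=y_i^\mu(w_i\cdot x-\theta_i)/\sigma
\]
are then positive.

Let $L$ be a large constant. Let $H_i\subset V_i$ consist of $L$ indices with the largest $|w_{ij}|$, and let $w_i'$ be $w_i$ with these entries set to zero. Rescale $w_i$ and $\theta_i$ so that $|w_i'|=1$. Then
\[
\sum_j\min(w_{ij}^2,1/L)\ge1 .
\]
Indeed, either all entries of $w_i'$ have square at most $1/L$, or all $L$ entries in $H_i$ have square larger than $1/L$.

We use the Kolmogorov--Rogozin inequality \cite{rogozin} in the following form. Let $Y_j$ be independent, let $0<\epsilon_j\le\epsilon$, and suppose that each $Y_j$ lies in any closed interval of length $\epsilon_j$ with probability at most $1-\bb$. Then $\sum_jY_j$ lies in any interval of length $\epsilon$ with probability $O(\epsilon(\bb\sum_j\epsilon_j^2)^{-1/2})$. Taking $Y_j=w_{ij}x_j$, $\epsilon=L^{-1/2}$ and $\epsilon_j=\frac12\min(|w_{ij}|,\epsilon)$, we can fix $L$ such that
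\be\label{anti}
P_\mu(0<D_i\le L^{-1/2})\le f/2\qquad\text{for all $i$ and $\mu$.}
\ee

\medskip\noindent\emph{Step 2: the average stability.}
Write $D_i=y_i^\mu(\psi_i+\chi_i)$, where
\[
\chi_i=w_i'\cdot(x-m_{\bb}\one)/\sigma=2v\sqrt K\,w_i'\cdot z^\mu+w_i'\cdot\eta .
\]
The remainder $\psi_i$ is a function of the coordinates of $x$ in $H_i$, and it is the same function for all $\mu$. By (\ref{uncond}), $\langle\chi_i^2\rangle_i=O(\|Z\|^2/q+1)=O(\ln N)$.

We have no bound on $\psi_i$. Let therefore $\tilde\psi_i$ be $\psi_i$ clipped to $[-B,B]$, where $B=(\ln N)^4$. Then
\be\label{clip}
\min(D_i,B/2)\le y_i^\mu(\tilde\psi_i+\chi_i)+\chi_i^2/(2B).
\ee
If $y_i^\mu\psi_i\le B$, this holds because $y_i^\mu\tilde\psi_i\ge y_i^\mu\psi_i$. Otherwise it follows from $|\chi_i|\le B/2+\chi_i^2/(2B)$.

Let $Y_i$ stand for one of the three families $\tilde\psi_i/B$, $w_i'\cdot\eta$ and $u_i\cdot\eta$. In each case $E_\mu Y_iY_k$ is bounded by one in modulus and is a function of the coordinates of $\xi^\mu$ in $H_i\cup H_k$. In the last two cases it is a constant. Let $\varepsilon_i$ be the sign of $\langle\ell_i^\mu Y_i\rangle$. The Cauchy--Schwarz inequality and (\ref{uncond}) give
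\begin{align*}
\Bigl(\frac1N\sum_{i\in I}|\langle\ell_i^\mu Y_i\rangle|\Bigr)^2
&\le\Bigl\langle\Bigl(\frac1N\sum_{i\in I}\varepsilon_i\ell_i^\mu Y_i\Bigr)^2\Bigr\rangle\\
&\le\frac{p}{fqN^2}\sum_{i,k\in I}\Bigl|\frac1p\sum_{\mu=1}^p\ell_i^\mu\ell_k^\mu\,E_\mu Y_iY_k\Bigr| .
\end{align*}
There are $O(N)$ pairs with $i=k$, $i\in H_k$ or $k\in H_i$, and each contributes $O(1)$ to the double sum. For all other pairs (C2) applies, since $i\notin H_i$ and $k\notin H_k$. The right-hand side is thus negligible. After discarding $o(N)$ neurons from $I$, all three averages $\langle\ell_i^\mu Y_i\rangle$ are uniformly negligible.

Now average (\ref{clip}) and use (C3). With $\rho_i=w_i'\cdot u_i\le1$ we obtain
\be\label{budget0}
\langle\min(D_i,B/2)\rangle_i\le T_i\rho_i+O((\ln N)^{-3}).
\ee
By (\ref{anti}), the left-hand side is at least $\frac12L^{-1/2}$. Hence $\rho_i\ge c/T_0$.

\medskip\noindent\emph{Step 3: the barriers.}
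For each $\mu\in G$ put
\[
X_i=-y_i^\mu u_i\cdot\eta,\qquad\Gamma_i=X_i+D_i/\rho_i .
\]
These variables are of the form required in lemma~\ref{poisson}, with the frame $(-y_i^\mu u_i)$ and with
\[
\phi_i=y_i^\mu(\psi_i+2v\sqrt K\,w_i'\cdot z^\mu)/\rho_i,\qquad e_i=y_i^\mu(w_i'/\rho_i-u_i).
\]
Indeed, $e_i\cdot u_i=0$ and $|e_i|\le1/\rho_i=O(T_0)$. On $A^\mu$ we have $X_i<\Gamma_i$ for all $i\in I$. Therefore $A^\mu\subset\{\NN_M=0\}$ for every $M$.

For large $N$,
\[
\min(\Gamma_i,2T_0)\le X_i+\min(D_i,B/2)/\rho_i+X_i^2/B .
\]
This is clear if $D_i\le B/2$. Otherwise the right-hand side is at least $X_i+B/2+X_i^2/B\ge B/4\ge2T_0$. The average $\langle X_i\rangle_i$ is negligible by step 2, and $\langle X_i^2\rangle_i=O(1)$. Define
\[
s_i=T_0\,[\min(\Gamma_i,2T_0)-T_0].
\]
Let $\mathbf P$ and $\mathbf E$ refer to a uniform choice of $i\in I$ followed by $\langle\cdot\rangle_i$. Then (\ref{budget0}), together with $\rho_i\ge c/T_0$ and the bound on $T_i$, yields
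\be\label{budget}
\mathbf E\,s_i\le o(1).
\ee

\medskip\noindent\emph{Step 4: few barriers are low.}
We must exclude that (\ref{budget}) is due to a small number of very low barriers. For $0\le r\le r_N=8\ln\ln N$ put $M(r)=NQ(T_0-r/T_0)$. By (\ref{mills}), $M(r)\sim\nu e^r$. If $M=M(r)\ge1$, then
\[
R_M\ge\frac MN\,\#\{i\in I:s_i\le-r\},
\]
while (\ref{second}) gives $\langle R_M\rangle\le(2M/f)^{1/2}$. Consequently
\[
\mathbf P(s_i\le-r)=O(e^{-r/2})\qquad(0\le r\le r_N).
\]

On $A^\mu$ the negative part $s_i^-$ of $s_i$ is at most $T_0(T_0+|X_i|)$, so its second moment is $O(\ln^2N)$. By the Cauchy--Schwarz inequality, $\mathbf E[s_i^-;\,s_i\le-r_N]=O(1/\ln N)$. Integrating the tail bound and using (\ref{budget}), we find for every fixed $r\ge0$
\be\label{ui}
\mathbf E\,[s_i\vee(-r)]\le O(e^{-r/2})+o(1),
\ee
where the implied constant does not depend on $r$.

\medskip\noindent\emph{Step 5: convexity.}
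Fix a large $r$, and let $M=M(r)$. For $\mu\in G$, equation (\ref{expo}) and Jensen's inequality give
\[
f\exp\bigl(E_\mu[R_M\,|\,A^\mu]\bigr)\le E_\mu[e^{R_M};A^\mu]\le1+o(1).
\]
Hence $\langle R_M\rangle\le\ln(1/f)+o(1)$.

On the other hand, $NQ(\Gamma_i\vee t_M)=\nu\exp(-[s_i\vee(-r)])+o(1)$, uniformly in the value of $\Gamma_i$. This follows from (\ref{mills}) for bounded $s_i$, and from monotonicity for large $s_i$. A second application of Jensen's inequality gives
\begin{align*}
\langle R_M\rangle&=\nu\,\mathbf E\exp\Bigl(-[s_i\vee(-r)]-\ln\frac{|\ell_i^\mu|}{\lambda_i}\Bigr)+o(1)\\
&\ge\nu\exp\Bigl(-O(e^{-r/2})+\tfrac12\ln(2a)+\tfrac12\ln(2-2a)\Bigr)-o(1),
\end{align*}
where we used (\ref{ui}) and (\ref{density}). Letting first $N$ and then $r$ tend to infinity, we obtain $2v\nu\le\ln(1/f)$. This contradicts (\ref{contra}).
\end{proof}

\subsection{Nets that keep all patterns}

To finish the proof of theorem~\ref{t2}, let $G$ contain all patterns, and take $\ell_i=\tilde l_i$ and $u_i=g_i/|g_i|$. By lemma~\ref{patterns}(e) there is a set $I$ of $N-o(N)$ neurons on which $|\tilde l_i-l_i|^2/p$ is uniformly negligible. Conditions (C1) and (C2) follow from parts (a), (d) and (e) of that lemma, and the $u_i$ form a frame by part (c).

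Up to negligible errors,
\[
\lambda_i=\frac{l_i\cdot y_i}{p}=\frac{2v\,l_i\cdot z_i}{p}=\frac{2v|g_i|^2}{\alpha},\qquad
\frac{Z_i^T\tilde l_i}{p}=\frac{g_i}{\alpha}.
\]
Thus (C3) holds with $T_i=\sqrt K/|g_i|=T+o(1/T)$. The proposition, with $T_0=T$, gives the upper bound in (\ref{main}).

\subsection{Nets that keep a selection of the patterns}

We turn to theorem~\ref{t3}, and fix a small $\epsilon>0$. For the lower bound, construct the weights $w_{ij}(\bb)$ from the first $\lfloor(1-\epsilon)p_c\rfloor$ patterns, adding independent dummy patterns if there are too few. By theorem~\ref{t1}, all the patterns used have $F^\mu\to1$.

For the upper bound put $q=\lceil(1+\epsilon)p_c\rceil$. There is nothing to prove if $p<q$. Suppose first that $q\le p=O(p_c)$. We shall apply the proposition to all sets $G$ of $q$ patterns at once, with the Hebb multipliers $\ell_i=z_i$. Condition (C2) does not involve $G$, and it follows from lemma~\ref{patterns}(d).

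Call an array of $q$ patterns \emph{regular} if it satisfies parts (a) and (c) of lemma~\ref{patterns}, with the error bounds fixed so that a random array is regular with probability at least $\frac12$. Let $\Delta$ be the least number of bits that must be changed to make a random array regular. It changes by at most one when one of the $qN$ independent bits is changed. McDiarmid's inequality \cite{mcd} therefore bounds each of the probabilities that $\Delta$ lies $t$ above or $t$ below its mean by $\exp(-2t^2/qN)$. Since $\Delta=0$ with probability at least $\frac12$, the mean is $O(N)$, and $\Delta>N^{3/2}$ has probability at most $\exp(-N^2/q)$ for large $N$. This is much smaller than $2^{-p}$.

With probability tending to one, every submatrix $Z_G$ of $q$ rows thus differs in at most $N^{3/2}$ entries from the matrix $Z'$ of a regular array. It follows that
\[
\|Z_G^TZ_G-Z'^TZ'\|_{\rm F}\le(\|Z\|+\|Z'\|)\,\|Z_G-Z'\|_{\rm F}=O(N^{5/4}).
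\]
For all but $O(N^{9/10})$ neurons $i$, the $i$-th columns of $Z_G$ and $Z'$ then differ in at most $N^{3/5}$ places, and the Hebb vectors $h_i^G$ and $h_i'$ of the two arrays are at distance at most $N^{4/5}$. Let $I$ be the set of these neurons.

Now (C1) holds and $\lambda_i\to2v$. Moreover, (C3) holds with $u_i=h_i'/|h_i'|$ and
\[
T_i=\frac{2v\sqrt K\,|h_i'|}{q\lambda_i}\sim\sqrt{\frac{Kn}{q}}\sim\sqrt{\frac{2\ln N}{1+\epsilon}} .
\]
We may take $T_0^2=2\ln N/(1+\epsilon/2)$, for which $NQ(T_0)\to\infty$. By the proposition, for large $N$ no net has $q$ patterns with $F^\mu\ge\epsilon$. Hence $F\le q/p+\epsilon$ for all nets, as required.

Finally, let $p/p_c\to\infty$. For fixed $J\ge2$, divide the patterns into blocks of between $Jp_c$ and $2Jp_c$ elements. The maximum of $F$ is at most the size-weighted average of the maxima for the separate blocks. Each of those has expectation at most $1/J+o(1)$, by what was just proved. Since $J$ is arbitrary, $\max F\to0$ in probability. A general sequence $p(N)$ is treated by passing to subsequences. This proves theorem~\ref{t3}.

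\section{Relation to earlier work}\label{earlier}

Equation (\ref{weights}) explains what the basin parameter of \cite{hvl} does. To leading order it leaves the direction of the weight vector unchanged. It acts through the sum of the weights, which amounts to a shift of the threshold. For $a=\frac12$ even this effect is absent in the limit. For $a\ne\frac12$ the shift (\ref{shift}) is negative for large $\kappa$ and positive for $\kappa<(1-2\bb)\theta$. This agrees with the observation in \cite{hvl} that a large margin calls for a small $b$, and conversely.

One trend reported there does not persist for large nets, namely that at $b=0$ the basins grow with $\kappa$. For $b=0$, $\theta>0$ and $a\ne\frac12$, equation (\ref{delta}) shows that the capacity is largest at $\kappa=\theta$. For example, take $a=0.2$ and $\bb=0.1$. The ratios $\theta/\kappa=2$, $1$, $\frac12$ and $0$ then give $39$, $100$, $66$ and $39$ per cent of $p_c$. Our statements are asymptotic, with corrections that are logarithmic in $N$, and we make no quantitative claim for $N=256$.

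Van Leeuwen and Wemmenhove \cite{vlw} later derived a regularized version of the weights from a noisy learning process, and probed it numerically. Their approximate calculation already gives different mean stabilities for active and silent neurons. Theorems~\ref{t2} and~\ref{t3} bound the performance of those weights too.

For $a=\frac12$ and $d=0$, the Hebb rule restores most patterns in one step from a fraction $\bb$ of random errors up to $p\sim(1-2\bb)^2N/(2\ln N)$ \cite{mprv}. The optimum (\ref{pc}) is larger by the factor $1/[4\bb(1-\bb)]$, which is about $2.8$ for $\bb=0.1$. The use of factorial moments to count wrong neurons is taken from \cite{mprv}.

The pseudo-inverse rule goes back to \cite{pgd,ks}. The Gaussian formula for the one-step error of a single neuron in terms of its stability is due to \cite{knm,ka}, and from it one would guess (\ref{pc}) for that rule. Wong and Sherrington \cite{ws} optimized the mean overlap after one step over the weights, by the replica method and for $p$ proportional to $N$. The mean overlap is a sum over neurons, so that correlations between their errors play no role in it. What we add is the bound on the probability of exact recognition for all nets, down to the constant in $\Lambda_*$, and the dependence (\ref{delta}) on the basin parameter.

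Thresholds that are optimal over all weights have recently been found for a different model, a linear memory of Gaussian vectors with noiseless queries that selects the answer with the highest score \cite{barnfield,ggm}. Lee, Iman and Ahn \cite{lee} showed that at $s>1$ times the critical load such a memory can keep a fraction $1/s$ of its content. Theorem~\ref{t3} has the same form. Their proof also sums over the retained items and takes a union bound over subsets.

Three further ingredients are borrowed. The multipliers $l_i^\mu$ mostly have the sign of $y_i^\mu$, a fact known in high-dimensional classification as the proliferation of support vectors \cite{hmx,ash}. Treating the largest weights separately from the rest is a standard device for threshold functions \cite{servedio}. The passage from an arbitrary subset of patterns to a nearby regular array is an instance of the blowing-up lemma \cite{agk}.

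\section{Conclusion}

We have compared the weights of Heerema and van Leeuwen with all other nets of the same topology, on the test that these authors used. For random patterns, a fixed probing parameter and $p$ of order $N/\ln N$, the tuned weights are asymptotically optimal for the worst-recognized pattern. Neither unequal stabilities, nor a few strong connections, nor correlations between the neurons can improve on them.

Matching $b$ to the noise of the probes gives the optimal capacity. So does the choice $\kappa=(1-2b)\theta$, which requires no knowledge of that noise. For biased patterns, a further shift of order $1/\ln N$ is needed to obtain the optimal recognition probability in the critical window.

The results do not cover retrieval in several steps, self-connections, or a probing parameter that vanishes with $N$. The last restriction cannot simply be dropped: at $\bb=0$, a fully connected net can stabilize about $2N$ unbiased patterns \cite{gardner}, twice as many as the pseudo-inverse rule admits.

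\appendix

\section{Derivation of the properties of the patterns}\label{appA}

We prove lemma~\ref{patterns} with standard inequalities, all to be found in \cite{versh}. By Hoeffding's inequality, a vector $s$ independent of $z_i$ satisfies
\be\label{hoeff}
|s\cdot z_i|\le|s|\ln N
\ee
except with probability $2e^{-c\ln^2N}$. We may therefore use (\ref{hoeff}) for $\exp(O(\ln^{3/2}N))$ vectors at once. Note that $Z_i$ and $C_i$ are independent of $z_i$, because $i\notin V_i$. Let $C_{ik}$ be $C_i$ with the term $z_kz_k^T/n$ omitted, if it is present. This matrix depends on neither $z_i$ nor $z_k$.

\emph{Part (a).} For $m\ge p$ independent vectors in $\mathbb R^p$ with independent, bounded, standardized entries, the sample covariance matrix is within $O(\sqrt{p/m})$ of the identity in operator norm, except with probability $2e^{-p}$ \cite[theorem 4.6.1]{versh}. This gives the bounds on $Z$ and $C_i$, and the same bound on $C_{ik}$. The entries of $Z_i\one/\sqrt n$ are independent and subgaussian, so Bernstein's inequality bounds the sum of their squares by $O(p)$. The row and column sums are covered by Hoeffding's inequality.

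\emph{Part (b).} Write $C_i=\Id+W$. The diagonal entries of $W$ are $O(N^{-1/3})$ by Hoeffding's inequality. Given $z^\mu$, the entries $\sqrt n\,W_{\mu\nu}$ with $\nu\neq\mu$ are independent and subgaussian, with mean zero and variance $1+W_{\mu\mu}$. Bernstein's inequality gives $\sum_{\nu\ne\mu}W_{\mu\nu}^2=\alpha(1+O(N^{-1/3}))$. Hence
\[
\tr C_i^{-1}=p-\tr W+\tr W^2+O(p\|W\|^3)=p\,(1+\alpha+O(\alpha^{3/2})).
\]
By the Hanson--Wright inequality, $n|g_i|^2=z_i\cdot C_i^{-1}z_i$ differs from this trace by $\tO(\sqrt N)$. Therefore
\[
K/|g_i|^2=K(\alpha^{-1}-1)+O(\sqrt\alpha)=T^2+o(1).
\]
The other two estimates are (\ref{hoeff}) with $s=C_i^{-1}Z_i\one/n$ and $s=C_i^{-1}\one$.

\emph{Parts (c) and (d).} For $j\in V_i$ the entries of $g_i$ and $h_i$ are $z_j\cdot C_i^{-1}z_i/n$ and $z_j\cdot z_i$, to which (\ref{hoeff}) applies. Also $|h_i|^2=n\,z_i\cdot C_iz_i\sim pn$.

For $k\in V_i$ the resolvent identity gives
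\[
l_i-C_{ik}^{-1}z_i=-C_i^{-1}z_k\,(z_k\cdot C_{ik}^{-1}z_i)/n ,
\]
a vector of length $\tO(1)$. For $k\notin V_i$ the left-hand side vanishes. Let $U$ be a matrix with $\|U\|=O(1)$ that depends on neither $z_i$ nor $z_k$. Then, by (\ref{hoeff}),
\[
l_i\cdot Ul_k=z_i\cdot C_{ik}^{-1}UC_{ki}^{-1}z_k+\tO(\sqrt N)=\tO(\sqrt N),\qquad z_i\cdot Uz_k=\tO(\sqrt N).
\]
The choice $U=Z_iZ_k^T/n=n^{-1}\sum_{j\in V_i\cap V_k}z_jz_j^T$ gives the inner products in (c). The diagonal matrices with entries $\phi(\xi^\mu)$ give (d). There are $\exp(O(\ln^{3/2}N))$ of these.

\emph{Part (e).} Put $\tilde l_i^\mu=l_i^\mu$ if $|l_i^\mu-z_i^\mu|\le(\ln N)^{-1/4}$, and $\tilde l_i^\mu=z_i^\mu$ otherwise. Condition on a matrix $C_i$ that satisfies (a). Then $l_i^\mu-z_i^\mu$ is a linear form in $z_i$ whose coefficient vector has length $O(\sqrt\alpha)$. Its modulus exceeds $t$ with probability at most $2e^{-ct^2\ln N}$. The conditional mean of $(\tilde l_i^\mu-l_i^\mu)^2$ is therefore $O(e^{-c\sqrt{\ln N}})$, and Markov's inequality completes the proof.

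\section{Derivation of the law for the number of crossings}\label{appB}

We prove lemma~\ref{poisson}. We drop the indices $\mu$ and $M$, so that $t=t_M\sim\sqrt{2\ln N}$ and $0\le R\le M$. Write $(\NN)_k=\NN(\NN-1)\cdots(\NN-k+1)$. We shall show that, for fixed integers $k,m\ge0$,
\be\label{moments}
E[(\NN)_kR^m]-E[R^{k+m}]\quad\text{is negligible.}
\ee

The lemma follows from this. First, (\ref{moments}) gives
\[
E[R^2;\NN=0]\le E(\NN-R)^2=ER+o(1)\le2M .
\]
Second, let $M$ be bounded. Uniform approximation of $e^R$ by polynomials gives $E[(\NN)_ke^R]=E[R^ke^R]+o(1)$. Combine this with the Bonferroni inequality
\[
\Bigl|1_{\{\NN=0\}}-\sum_{k<k_0}\frac{(-1)^k(\NN)_k}{k!}\Bigr|\le\frac{(\NN)_{k_0}}{k_0!}
\]
and the corresponding Taylor bound for $e^{-R}$. The result is $|E[e^R;\NN=0]-1|\le2e^MM^{k_0}/k_0!+o(1)$ for every fixed $k_0$, which is (\ref{expo}).

To prove (\ref{moments}) we may assume $k\ge1$. Expand both moments as sums over tuples $(i_1,\ldots,i_{k+m})$ from $I$. In the first moment, only tuples with $i_1,\ldots,i_k$ distinct occur. Consider such a tuple, and write $r$ in place of the index $i_r$.

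\emph{Change of measure.} Let $\omega=t\sum_{r\le k}u_r$, and let $\tilde P$ be the product measure with density proportional to $e^{\omega\cdot\eta}$. Since $\max_j|\omega_j|=\tO(N^{-1/3})$ and $|\omega|^2=kt^2+\tO(N^{-1/3})$, we have
\[
\ln Ee^{\omega\cdot\eta}=\sum_j\bigl(\tfrac12\omega_j^2+O(|\omega_j|^3)\bigr)=\tfrac12kt^2+\tO(N^{-1/3}).
\]
The contribution of the tuple to the first moment is therefore
\be\label{term}
(1+\tO(N^{-1/3}))\;e^{-kt^2/2}Q(t)^m\;\tilde E\,\Theta(X-t\one,\Gamma).
\ee
Here $X=(X_r)_{r\le k}$, $\Gamma=(\Gamma_r)_{r\le k+m}$, and
\[
\Theta(\zeta,\gamma)=\prod_{r\le k}e^{-t\zeta_r}\,1\{\zeta_r>(\gamma_r-t)_+\}\;\prod_{r>k}\frac{Q(\gamma_r\vee t)}{Q(t)}\ \in[0,1].
\]
The prefactor in (\ref{term}) is $\tO(N^{-k-m})$. Every tuple thus contributes $\tO(N^{-k-m})$ to the first moment, and the same is plainly true for the second.

\emph{Good tuples.} Call a tuple good if its first $k$ indices are distinct and $|u_r\cdot e_s|\le N^{-1/10}$ for all $r,s$. For equal indices the latter condition holds by assumption. The Gram matrix of the frame has norm at most $2N^{2/3}$, so that $\sum_{i\in I}(u_i\cdot e_s)^2=\tO(N^{2/3})$. For each $e_s$, only $\tO(N^{13/15})$ vectors $u_i$ can violate the condition. The tuples that are not good therefore contribute $\tO(N^{-2/15})$ in all.

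For a good tuple we claim that
\be\label{claim}
\tilde E\,\Theta(X-t\one,\Gamma)-E\,\Theta(\zeta,\Gamma)\quad\text{is negligible,}
\ee
where $\zeta$ is a standard normal vector independent of the probe. For $u\ge0$ one has $e^{-t^2/2}E[e^{-t\zeta_1};\zeta_1>u]=Q(t+u)$. The claim thus turns (\ref{term}) into $E\prod_{r\le k+m}Q(\Gamma_r\vee t)$, with an error that is $N^{-k-m}$ times a negligible quantity. Summation over the tuples then gives (\ref{moments}).

We first prove (\ref{claim}) for a function $\Psi$ in place of $\Theta$, where $\Psi$ and its partial derivatives up to third order are bounded by one. Let $H$ be the bounded set of coordinates on which the $\phi_r$ depend.

\emph{Removing the tilt.} Couple $\eta\sim P$ and $\tilde\eta\sim\tilde P$, independently for each coordinate, in such a way that $\eta_j\ne\tilde\eta_j$ with probability $O(|\omega_j|)$. Note that $\tilde E\eta_j=\omega_j+O(\omega_j^2)$. The coordinates in $H$ agree except with probability $\tO(N^{-1/3})$. For any vector $e$ of length $\tO(1)$, the variable $e\cdot(\tilde\eta-\eta)-e\cdot\omega$ has mean and variance $\tO(N^{-1/3})$. Finally, $u_r\cdot\omega=t+\tO(N^{-1/3})$ for $r\le k$, and $e_s\cdot\omega=\tO(N^{-1/10})$. Hence
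\[
\tilde E\,\Psi(X-t\one,\Gamma)=E\,\Psi(X,\Gamma)+\tO(N^{-1/10}).
\]

\emph{Replacing $X$ by $\zeta$.} For $0\le\varphi\le\pi/2$, evaluate $\Psi$ and its derivatives at $(X\cos\varphi+\zeta\sin\varphi,\Gamma)$. Let $\partial_r$ act on the first group of arguments and $\partial_s'$ on the second. Then
\[
\frac{d}{d\varphi}E\Psi=\sum_{r\le k}E[(\zeta_r\cos\varphi-X_r\sin\varphi)\,\partial_r\Psi],\qquad
E[\zeta_r\partial_r\Psi]=\sin\varphi\,E\partial_r^2\Psi .
\]
For a smooth function $g$, Taylor's formula gives $E[\eta_jg(\eta_j)]=Eg'(\eta_j)+O(\sup|g''|)$. We apply this to each term of $X_r=\sum_ju_{rj}\eta_j$ with $j\notin H$; in such a coordinate both $X$ and $\Gamma$ are affine. The remainders sum to
\[
O\Bigl(\sum_j|u_{rj}|\sum_s(u_{sj}^2+e_{sj}^2)\Bigr)=\tO(N^{-1/3}),
\]
and the terms with $j\in H$ obey the same bound. We obtain
\begin{align*}
E[X_r\partial_r\Psi]&=\cos\varphi\sum_{s\le k}(u_r\cdot u_s)E\partial_s\partial_r\Psi
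+\sum_{s\le k+m}(u_r\cdot e_s)E\partial_s'\partial_r\Psi+\tO(N^{-1/3})\\
&=\cos\varphi\,E\partial_r^2\Psi+\tO(N^{-1/10}).
\end{align*}
The main terms in the derivative cancel, so that $E\Psi(X,\Gamma)=E\Psi(\zeta,\Gamma)+\tO(N^{-1/10})$.

\emph{Smoothing.} Put $\epsilon=N^{-1/100}$. Take the supremum and the infimum of $\Theta$ over balls of radius $\epsilon$, and convolve each with a smooth probability density of that radius. This gives functions $\Theta^-\le\Theta\le\Theta^+$ whose derivatives up to third order are $O(\epsilon^{-3})$. By the last two steps, (\ref{claim}) holds for each of them with an error $\tO(N^{-7/100})$.

Away from its jumps, $\Theta$ has gradient $O(t)$. Thus $\Theta^+-\Theta^-=O(\epsilon t)$, unless some $\zeta_r$ is within $O(\epsilon)$ of $(\Gamma_r-t)_+$. The exception has probability $O(\epsilon)$, because $\zeta$ is independent of $\Gamma$ and has a bounded density. Hence $E(\Theta^+-\Theta^-)(\zeta,\Gamma)=O(\epsilon t)$. This proves (\ref{claim}), and with it the lemma.

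\end{document}
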